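\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{problem}{Problem}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\K}{\mathcal K}
\newcommand{\Ls}{\mathcal L}
\newcommand{\R}{\mathbb R}
\newcommand{\eps}{\varepsilon}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\Fill}{Fill}
\DeclareMathOperator{\im}{im}
\DeclareMathOperator{\tr}{tr}

\title{Spanners of Simplicial Complexes via Local Densities of States}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sampling by generalized effective resistance replaces a dense simplicial complex with a sparse one in which every boundary can be filled at almost the same quadratic cost. We ask whether a sparse subcomplex can also retain the filling volume, i.e., the $\ell_1$ cost of a real filling, which for graphs is the shortest-path distance. For integer fillings, and for general cell complexes, a polynomial loss is unavoidable. We show that real fillings in simplicial complexes behave much better. For fixed $k$, every weighted complex with $m_k$ simplices of order $k$ has a subcomplex with $m_k^{1+o(1)}$ simplices of order $k+1$ that preserves all filling volumes up to a factor $m_k^{o(1)}$. The previous general bound at this size was $O(\sqrt{m_k})$. In contrast to graphs, the two overheads cannot both be polylogarithmic. As a consequence, we obtain sparsifiers of size $m_k^{1+o(1)}\eps^{-p}$ for the higher-order $p$-Laplacian for every $p>2$. The proof splits the projector that carries the effective resistances into connected parts and flattens their local densities of states. It applies to all matrices with a bounded number of nonzero entries per row.
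\end{abstract}

\section{Introduction}

A dense graph is redundant in two different ways. Most of its edges have small effective resistance, which leads to spectral sparsifiers \cite{SS}. Most of its edges can also be bypassed by a short path, which leads to spanners: $O(m_0)$ edges suffice to preserve all distances between $m_0$ nodes up to a factor $O(\log m_0)$, \cite{ADDJS}.

For simplicial complexes, the first kind of redundancy is well understood \cite{OPW}. Savostianov, Schaub, Guglielmi and Tudisco \cite{SSGT} express the generalized effective resistance of a $(k+1)$-simplex as the mass of a local density of states outside the kernel. These masses add up to at most $m_k$. Hence the boundary of a typical simplex in a dense complex can be filled by the other simplices with small $\ell_2$ norm. This argument is a dimension count, and as noted in \cite{SSGT}, the resulting method applies equally to cell complexes. It leaves open whether the filling is \emph{short}, since a chain of small $\ell_2$ norm may have very large $\ell_1$ norm. We are thus led to the following question: can the simplices discarded in a sparsification be replaced by fillings of small volume, and does it matter here that the cells are simplices?

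\paragraph{Related Work}
Higher-order analogues of distance have mostly been studied with coefficients modulo $2$. Newman and Rabinovich \cite{NR} developed a theory of such volumes and approximated them by spanning hypertrees with polynomial distortion. Dotterrer, Guth and Kahle \cite{DGK} determined, up to $m_0^{o(1)}$ factors, how large the smallest $2$-cycle of a complex with $m_0^{2+\alpha}$ triangles can be. It is bounded for $\alpha>1/2$, but it can have $m_0^{2-2\alpha-o(1)}$ triangles for $0<\alpha<1/2$. This rules out sparse spanners of subpolynomial stretch for integer fillings.

Over the reals, our question asks for an $\ell_1$ volumetric spanner of the columns of the boundary matrix. Any finite set of vectors in $\R^n$ has such a spanner of size $O(n)$ and stretch $O(\sqrt n)$, \cite{HK,BMV}. For general vectors, stretch $\Omega(\sqrt{n/\log n})$ may be needed to discard even one out of polynomially many \cite{BMV}. Similarly, preserving $\ell_p$ norms by row sampling requires about $n^{p/2}$ rows in general when $p>2$, \cite{BLM,CP}. Bounds for structured matrices have been derived from tensor powers \cite{WY}, and graph spanners have been used for $\ell_p$ objectives on graphs \cite{ABKS}. We know of no earlier almost-linear bound for either problem that covers all $2$-complexes.

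\paragraph{Overview of Approach and Main Results}
Our main tool is a real analogue of the Moore bound: among $n^{1+o(1)}$ sparse vectors in $\R^n$, one is a combination of the others with coefficients of $\ell_1$ norm $n^{o(1)}$. To prove it, we pass to a subfamily in which small sets expand, and split the resistance projector by inclusion--exclusion over the types of faces. After a few simplices are scaled down, the local density of states of each part, away from the kernel, is uniformly small. The range of the projector is then almost invariant under multiplication by a weight concentrated around a single simplex. This turns small resistance into a short filling.

Several steps adapt known ideas. The comparison of subspaces attached to different types of faces follows Garland \cite{Ga} and Dymara and Januszkiewicz \cite{DJ}. The connected parts are modelled on the Weinberg--van Winter equation from $N$-body spectral theory \cite[Section XIII.5]{RS}. Small-set expansion was related to the number of large eigenvalues by Arora, Barak and Steurer \cite{ABS}. Leverage scores were flattened by scaling down a few rows in \cite{CLMMPS}. The final step combines an iteration in the style of Rubio de Francia \cite{RdF} with the conjugation argument of Combes and Thomas \cite{CT}.

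\paragraph{Contributions}
Put $h=\exp\bigl(C_k(\ln m_k)^{1-4^{-(k+2)}}\bigr)=m_k^{o(1)}$. We prove the following.
\begin{itemize}
\item[\textbf{(i)}] Every weighted complex has a spanner with $O(m_kh\log m_k)$ simplices of order $k+1$ and stretch $h$. No assumption on the weights or the spectral gap is needed, and the spanner can be found in randomized polynomial time.
\item[\textbf{(ii)}] For every fixed $p>2$, the $p$-energy can be preserved up to $1\pm\eps$ with $m_k^{1+o(1)}\eps^{-p}$ simplices.
\item[\textbf{(iii)}] For every $k\ge1$, the factor $h$ in (i) cannot be smaller than $\exp(c_k\sqrt{\ln m_k})$.
\end{itemize}

\paragraph{Outline}
Section~\ref{sec:pre} fixes the notation. Section~\ref{sec:span} states the Moore bound and derives both sparsification results from it. Section~\ref{sec:proof} proves the Moore bound. Section~\ref{sec:low} gives lower bounds, and Section~\ref{sec:disc} lists open questions.

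\section{Preliminaries}\label{sec:pre}

\subsection{Notation}
We write $\|\cdot\|$ for the Euclidean and operator norms, $\|\cdot\|_r$ for the $\ell_r$ norm, and $\|\cdot\|_{S_r}$ for the Schatten norm. The coordinate projector onto a set $Z$ is $1_Z$. A vector is \emph{$d$-sparse} if it has at most $d$ nonzero entries.

We write $X\lhd Y$ if $|X_{ij}|\le Y_{ij}$ for all $i,j$. This relation is preserved by products. It implies $\|X\|\le\|Y\|$ and, by expanding the trace, $\|X\|_{S_r}\le\|Y\|_{S_r}$ for even integers $r$. For square matrices with $\|M-M'\|\le\delta/2$ we will use the bound
\begin{equation}\label{eq:count}
\#\{\text{eigenvalues of $M$ of modulus}>\delta\}\le\bigl(2\|M'\|_{S_r}/\delta\bigr)^r,
\end{equation}
where eigenvalues are counted with algebraic multiplicity. Indeed, in an orthonormal basis that makes $M$ triangular, each such eigenvalue gives a diagonal entry of $M'$ of modulus at least $\delta/2$, and the diagonal of $M'$ has $\ell_r$ norm at most $\|M'\|_{S_r}$.

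\subsection{Simplicial complexes and fillings}
Let $\K$ be a finite simplicial complex with $m_j$ simplices of order $j$, and fix $k$ with $m_{k+1}\ge1$. The boundary $\partial\sigma\in\R^{m_k}$ of a $(k+1)$-simplex is the signed sum of its faces, so it is $(k+2)$-sparse. Two faces determine a simplex, and hence $m_{k+1}\le m_k^2$.

\begin{definition}[Filling volume and $p$-energy]
Given positive weights $w$ on the $(k+1)$-simplices, we set, for $z,x\in\R^{m_k}$,
\[
\Fill_\K(z)=\min\Bigl\{\sum_\sigma w(\sigma)|c_\sigma| : c_\sigma\in\R,\ \sum_\sigma c_\sigma\partial\sigma=z\Bigr\},
\qquad
\mathcal E^p_\K(x)=\sum_\sigma w(\sigma)|\ip{\partial\sigma}{x}|^p .
\]
The filling volume is infinite if $z$ is not a boundary.
\end{definition}
For $k=0$ and $z=e_u-e_v$, the filling volume is the distance from $u$ to $v$. For $p=2$, the energy is the quadratic form of the up-Laplacian $L_k^\uparrow$.

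\subsection{Density of States}
Let $A$ be symmetric with orthonormal eigenvectors $q_l$. Its \emph{local density of states} $\mu_i(\cdot\mid A)$ at a coordinate $i$ is the measure that puts mass $q_l(i)^2$ on the $l$-th eigenvalue. By the Cauchy--Schwarz inequality,
\begin{equation}\label{eq:ldos}
f(A)_{ii}=\int f\,d\mu_i(\cdot\mid A),\qquad
|f(A)_{ij}|^2\le\int|f|\,d\mu_i(\cdot\mid A)\int|f|\,d\mu_j(\cdot\mid A).
\end{equation}
If $A$ is the down-Laplacian $L_{k+1}^\downarrow$ and $f$ is the indicator of $\R\setminus\{0\}$, then $f(A)$ is the projector onto the coboundaries. For unit weights its diagonal is the vector of generalized effective resistances \cite{SSGT}.

\section{Spanners of Simplicial Complexes}\label{sec:span}

\begin{problem}\label{prob}
Given a weighted complex $\K$, find a subcomplex $\Ls$ with the inherited weights such that
\begin{enumerate}
\item $\Ls$ contains all simplices of $\K$ of order at most $k$;
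\item $m_{k+1}(\Ls)$ is almost linear in $m_k$;
\item $\Fill_\K\le\Fill_\Ls\le h\Fill_\K$ for a small factor $h$, called the stretch.
\end{enumerate}
\end{problem}

We say that a vector is \emph{$h$-spanned} by a family if it is a linear combination of the members with coefficients of $\ell_1$ norm at most $h$. Families may contain repeated vectors. Our solution of Problem~\ref{prob} rests on the following result, proved in Section~\ref{sec:proof}.

\begin{theorem}[Moore bound over the reals]\label{thm:moore}
For every $d\ge2$ there is a constant $C_d$ with the following property. Let $n\ge2$ and
\[
h=h_d(n)=\exp\bigl(C_d(\ln n)^{1-4^{-d}}\bigr).
\]
In any family of more than $nh$ vectors in $\R^n$, all of them $d$-sparse, some member is $h$-spanned by the others.
\end{theorem}

Deleting such members one at a time would multiply the stretch. Algorithm~\ref{alg} avoids this by random sampling in the manner of Clarkson \cite{Cl}.

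\begin{algorithm}[ht]
\caption{Pseudocode for the spanner construction}\label{alg}
\begin{algorithmic}[1]
\REQUIRE a family of $m$ vectors $a_\sigma\in\R^n$, each $d$-sparse, and $h=h_d(n)$
\STATE $H\gets\emptyset$, \quad $G\gets$ the whole family, \quad $N\gets\lfloor nh\rfloor$
\WHILE{$G\neq\emptyset$}
\STATE add $2N$ independent uniform samples from $G$ to $H$
\STATE delete from $G$ all vectors that are $h$-spanned by $H$ \hfill\COMMENT{linear programs}
\ENDWHILE
\RETURN $H$
\end{algorithmic}
\end{algorithm}

\begin{theorem}[Simplicial spanners]\label{thm:span}
With probability at least $1/2$, Algorithm~\ref{alg} stops within $\lceil\log_2m\rceil+1$ rounds and returns $O(nh\log 2m)$ members that $h$-span the whole family. In particular, Problem~\ref{prob} always has a solution with stretch $h=h_{k+2}(m_k)$ and $m_{k+1}(\Ls)=O(m_kh\log m_k)$.
\end{theorem}

\begin{proof}
Call a member of a family \emph{essential} if it is not $h$-spanned by the others. Theorem~\ref{thm:moore}, applied to the essential members, shows that there are at most $N$ of them. By symmetry, the last of $2N+1$ independent samples from $G$ is therefore essential among these samples with probability less than $1/2$. So each round at least halves the expected size of $G$, and the first claim follows from Markov's inequality.

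For a complex, take $a_\sigma=\partial\sigma/w(\sigma)$. Then $\Fill_\Ls(\partial\sigma)\le h\,w(\sigma)$ for all $\sigma$, and the triangle inequality gives $\Fill_\Ls\le h\Fill_\K$.
\end{proof}

\begin{remark}
One may keep the simplices of $\Ls$ with their weights and apply resistance sampling to the remaining ones. The resulting complex is both a spanner and a spectral sparsifier.
\end{remark}

Spanners also yield accurate sparsifiers for nonlinear energies. We follow the strategy of Koutis and Xu \cite{KX} for graphs, which sets aside several spanners and samples the rest, and analyze it by chaining. Note that $m_{k+1}=O(m_k^{1+1/(k+1)})$, so for $p\ge2+2/(k+1)$ the general bound $m_k^{p/2}$ saves nothing.

\begin{theorem}[Sparsification of the $p$-energy]\label{thm:p}
Let $p>2$, $0<\eps<1$ and $h=h_{k+2}(m_k)$. Every weighted complex $\K$ has a reweighted subcomplex $\Ls$ with the same $k$-skeleton such that
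\[
(1-\eps)\mathcal E^p_\K\le\mathcal E^p_\Ls\le(1+\eps)\mathcal E^p_\K,
\qquad
m_{k+1}(\Ls)=O_p\bigl(m_k\,h^{p+1}\eps^{-p}\log^{2p+3}m_k\bigr).
\]
\end{theorem}

\begin{proof}
Let $m=m_{k+1}$. We may assume $m\ge3$. Put $a_\sigma=w(\sigma)^{1/p}\partial\sigma$ and $y_\sigma=\ip{a_\sigma}{x}$, so that the energy is $\|y\|_p^p$. For an integer $J\ge1$ to be chosen, let $b=\lceil(2^Jh)^p\ln m\rceil$ and $\tau_0=hb^{-1/p}$. Then $\tau_0^p\ln m\le2^{-Jp}$. Using Theorem~\ref{thm:span}, remove $b$ spanners $H_1,\dots,H_b$ in succession, each one spanning the family left by its predecessors. If nothing remains, we keep the whole family. Otherwise $b\le m$, and we call the remainder $G$.

Let $Y=\{y|_G:\|y\|_p\le1\}$. For each $l$, the vector $y|_G$ is obtained from $y|_{H_l}$ by a fixed matrix whose rows have $\ell_1$ norm at most $h$. For each $y$ some $l$ satisfies $\|y|_{H_l}\|_p^p\le1/b$, so $\|y|_G\|_\infty\le\tau_0$. For $\delta\le\tau_0$, round $(h/\delta)y|_{H_l}$ towards zero. The result is an integer vector of $\ell_1$ norm at most $(\tau_0/\delta)^p$, and together with $l$ it determines $y|_G$ up to $\delta$ in every coordinate. Hence $Y$ has a $2\delta$-net $Y_\delta\subseteq Y$ in $\ell_\infty$ with
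\[
\ln|Y_\delta|\le\ln b+(\tau_0/\delta)^p\ln(2m+1)=O\bigl((\tau_0/\delta)^p\ln m\bigr).
\]

For $\tau\le\tau_0$, apply $\phi_\tau(u)=\min(|u|,2\tau)^p-\min(|u|,\tau)^p$ entrywise. This function is $p(2\tau)^{p-1}$-Lipschitz and bounded by $(2\tau)^p$, and $\phi_\tau(y)$ has at most $\tau^{-p}$ nonzero entries for $y\in Y$. Let $y^{(j)}$ be a nearest point to $y$ in $Y_{2^{-j}\tau}$ for $0\le j\le J$, and let $y^{(-1)}=0$. The increment $\phi_\tau(y^{(j)})-\phi_\tau(y^{(j-1)})$ has Euclidean norm $O_p(2^{-j}\tau^{p/2})$ and takes at most $\exp O(2^{jp}(\tau_0/\tau)^p\ln m)$ values. The remainder $\phi_\tau(y)-\phi_\tau(y^{(J)})$ has $\ell_1$ norm $O_p(2^{-J})$. For a vector $\xi$ of independent signs, the subgaussian maximal inequality gives
\[
\mathbb E\sup_{y\in Y}|\ip{\xi}{\phi_\tau(y)}|
=O_p\Bigl(2^{-J}+\sum_{j=0}^J2^{j(p/2-1)}\sqrt{\tau_0^p\ln m}\Bigr)=O_p(2^{-J}).
\]
The sum of $\phi_\tau(y)$ over $\tau=2^{-i}\tau_0$, $1\le i\le\lceil\log_2m\rceil$, differs from $(|y_\sigma|^p)_\sigma$ by at most $\tau_0^p\le2^{-J}$ in $\ell_1$. So there are signs with $\sup_{y\in Y}|\sum_{\sigma\in G}\xi_\sigma|y_\sigma|^p|=O_p(2^{-J}\log m)$. Reversing all signs if necessary, at most half are positive.

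Keep the spanners, double the weights of the positive members of $G$, and delete the negative ones. This changes the energy by a factor $1\pm O_p(2^{-J}\log m)$. Repeat the construction on the doubled members. After at most $\log_2m+1$ rounds only spanners remain. Taking $2^J$ to be a sufficiently large multiple of $\eps^{-1}\log^2m$ gives total error at most $\eps$, with $O(b\,m_kh\log^2m)$ simplices.
\end{proof}

\section{Short Fillings via Local Densities of States}\label{sec:proof}

Fix $d\ge2$ and $0<\gamma<1$. Put $\eta_d=2^{-d-9}\gamma$ and $\eta_{q-1}=\eta_q^4$ for $2\le q\le d$. We prove Theorem~\ref{thm:moore} in the following form.

\begin{proposition}\label{prop}
There is $C_0=C_0(d)$ such that, if $\ln m\ge C_0\eta_1^{-4}$ and $n\le m^{1-\gamma}$, then in any family of $m$ vectors in $\R^n$, all $d$-sparse, some member is $m^\gamma$-spanned by the others.
\end{proposition}

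Throughout this section, $C$ denotes constants that depend only on $d$, and $o(1)$ denotes quantities that tend to zero as $C_0\to\infty$, uniformly in all data other than $d$. The hypothesis gives $\eta_1^2\ln m\ge\sqrt{C_0\ln m}$ and $\eta_1^3\ln m\ge C_0$, so
\begin{equation}\label{eq:large}
(\ln m)^2\,m^{-\eta_1^2/20}=o(1),\qquad C^{1/\eta_1^2}\,m^{-\eta_1}=o(1).
\end{equation}
For $1\le q\le d$ we use the parameters
\[
R_q=m^{2\eta_q},\quad \lambda_q=m^{-\eta_q^2/5},\quad t_q=\lceil5/\eta_q^2\rceil,\quad
\theta_q=m^{8\eta_q},\quad \delta_q=64^{-d(d+1-q)}.
\]

\subsection{Residues and Expansion}
Write the vectors as $a_\sigma=\sum_{i=1}^d\alpha_i(\sigma)e_{v_i(\sigma)}$, allowing zero coefficients. We refer to the indices $\sigma$ as simplices and to $v_i(\sigma)$ as the face of type $i$. Unless stated otherwise, $I,J,Q$ are nonempty subsets of $[d]=\{1,\dots,d\}$, and $q=|Q|$.

\begin{definition}[Residues]
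Let $S$ be a set of simplices. Join $\sigma,\rho\in S$ if $v_i(\sigma)=v_i(\rho)$ for some $i\in Q$. The connected components are the \emph{$Q$-residues} of $S$. A \emph{splitting} of $Q$ is a pair of proper subsets $I,J\subsetneq Q$ with $I\cup J=Q$.
\end{definition}

\begin{lemma}\label{lem:reg}
Let $c=2^{-(d+2)/\eta_1}$. There are a set $S$ of at least $\frac12m^{1-\gamma/512}$ simplices and numbers $s_Q$ such that, for every $Q$:
\begin{enumerate}
\item[(a)] every $Q$-residue of $S$ has size between $cs_Q$ and $s_Q$;
\item[(b)] if $I,J$ is a splitting of $Q$, $X$ is a union of $I$-residues, $Y$ is a union of $J$-residues, and $|X\cap Y|\le m^{-\eta_q}s_Q$, then $|X\cap Y|\le m^{-\eta_q^2/2}|X\cup Y|$.
\end{enumerate}
\end{lemma}

\begin{proof}
Let $s_Q(S')$ be the largest size of a $Q$-residue of $S'$. Choose a nonempty $S_0$ maximizing $|S_0|\prod_Qs_Q(S_0)^{-\eta_{|Q|}}$, and put $s_Q=s_Q(S_0)$. Comparison with the whole family gives $|S_0|\ge m^{1-2^d\eta_d}=m^{1-\gamma/512}$. Since each $s_Q(\cdot)$ is monotone, maximality also gives
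\begin{equation}\label{eq:max}
|S'|\le\bigl(s_Q(S')/s_Q\bigr)^{\eta_q}|S_0|\qquad\text{for all nonempty }S'\subseteq S_0\text{ and all }Q.
\end{equation}

Start with $S=S_0$ and repeat the following as long as possible. If a residue of the current set violates (a), delete it and record it. If $X,Y$ violate (b), delete $X\cup Y$ and record $X\cap Y$. In both cases, no surviving simplex shares a face of a type in $Q$ with the recorded set.

Fix $Q$ and one of the two rules, and let $S'$ be the union of the corresponding recorded sets. By the last observation, each $Q$-residue of $S'$ lies in a single recorded set. By \eqref{eq:max}, the first rule thus deletes at most $c^{\eta_q}|S_0|\le2^{-d-2}|S_0|$ simplices. The second records at most $m^{-\eta_q^2}|S_0|$ simplices, and so deletes at most $m^{-\eta_q^2/2}|S_0|$. Summing over $Q$, at least half of $S_0$ survives.
\end{proof}

From now on, residues are taken in $S$. Let $E_I$ be the operator on $\R^S$ that averages over $I$-residues. If $I\subseteq Q$, it is block diagonal with respect to the $Q$-residues, and $E_QE_I=E_Q$. Call $Z\subseteq S$ \emph{$Q$-thin} if it has at most $s_Q/R_q$ elements in each $Q$-residue.

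\begin{lemma}\label{lem:exp}
Let $I,J$ be a splitting of $Q$.
\begin{enumerate}
\item[(a)] If $Z$ is $Q$-thin, then $\|1_ZE_IE_J\|\le\lambda_q$.
\item[(b)] For every $f\ge0$ there is $f'\ge0$, constant on $I$-residues, such that
\[
E_IE_Jf\le R_qE_Qf+f',\qquad \|f'\|_r\le\lambda_q^{2-2/r}\|f\|_r\quad(1\le r\le2).
\]
\item[(c)] On each $Q$-residue $P$ we have $\bigl\|E_IE_J|_P\bigr\|_{S_{4t_q}}^{4t_q}\le9R_q^2$.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) We may work within one $Q$-residue. Let $U$ be the union of the $I$-residues in which $Z$ has density at least $m^{-\eta_q}$. Then $|U|\le m^{-\eta_q}s_Q$ and $\|1_ZE_I1_{U^c}\|\le m^{-\eta_q/2}$. For $X\subseteq U$ and $Y$ as in Lemma~\ref{lem:reg}(b), the size of $X\cap Y$ is at most $\min(|X|,|Y|)$ and at most $2m^{-\eta_q^2/2}\max(|X|,|Y|)$. Hence
\[
|X\cap Y|\le\sqrt2\,m^{-\eta_q^2/4}\sqrt{|X|\,|Y|}.
\]
A nonnegative unit vector $f$ satisfies $\int_0^\infty|\{f>u\}|^{1/2}du\le\int_0^1\min(\sqrt m,1/u)\,du\le1+\ln m$. Take nonnegative unit vectors $f_1=1_UE_If_1$ and $f_2=E_Jf_2$. Integrating over their level sets gives $\ip{f_1}{f_2}\le\sqrt2\,m^{-\eta_q^2/4}(1+\ln m)^2$. This bounds $\|E_I1_UE_J\|$, and (a) follows from \eqref{eq:large}.

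(b) The set $Z=\{E_IE_Jf>R_qE_Qf\}$ is a union of $I$-residues, and it is $Q$-thin by Markov's inequality. Take $f'=1_ZE_IE_Jf$. The operator $1_ZE_IE_J$ has norm at most $1$ on $\ell_1$ and at most $\lambda_q$ on $\ell_2$, so the Riesz--Thorin theorem gives the bound.

(c) Let $\sigma\in P$ and $f_j=(E_IE_J)^je_\sigma$. By (b), $\|f_{j+1}\|\le R_q|P|^{-1/2}+\lambda_q\|f_j\|$. Since $\lambda_q\le1/2$ and $\lambda_q^{t_q}\le1/m$, we get $\|f_{t_q}\|\le3R_q|P|^{-1/2}$. Summing the squares over $\sigma\in P$ gives $\tr\,(E_JE_IE_J|_P)^{2t_q-1}\le9R_q^2$. This proves (c), because all singular values are at most $1$.
\end{proof}

\subsection{Decomposition into Connected Parts}
We now define the projectors. Each simplex receives $d$ auxiliary coordinates, which make the projectors depend continuously on the scaling of the simplices. Let $\Omega=S\times\{0,\dots,d\}$ and fix $\zeta>0$. None of the estimates below depends on $\zeta$. Subsets of $S$ and functions on $S$ are lifted to $\Omega$, and $E_I$ is extended by averaging over the lifted residues. This does not change the norms in Lemma~\ref{lem:exp}(a) and (c).

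\begin{definition}[Systems, connected parts and loads]
A \emph{system} is a pair $(Z,g)$ with $Z\subseteq S$ and $g:Z\to(0,\infty)$. For each $\{i\}$-residue $P$ contained in $Z$, put
\[
u_{i,P}=\sum_{\sigma\in P}g(\sigma)\bigl(\alpha_i(\sigma)e_{(\sigma,0)}+\zeta e_{(\sigma,i)}\bigr)\in\R^\Omega .
\]
Let $V_I$ be the span of the $u_{i,P}$ with $i\in I$, let $\Pi_I$ be the orthogonal projector onto $V_I$, and let $\Pi_\emptyset=\Gamma_\emptyset=0$. The \emph{connected parts} and their \emph{loads} are
\[
\Gamma_Q=\sum_{I\subseteq Q}(-1)^{|Q\setminus I|}\Pi_I,\qquad
\ell_Q(\sigma)=s_Q\sum_{j=0}^d\int(|u|-\delta_q)_+\,d\mu_{(\sigma,j)}(u\mid\Gamma_Q).
\]
\end{definition}

By M\"obius inversion, $\Pi_Q=\sum_{I\subseteq Q}\Gamma_I$. The matrix $\Gamma_Q$ is symmetric and block diagonal with respect to the $Q$-residues. Its norm is at most $2^d$, and its range lies in $V_Q$. The same holds for
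\[
T_Q=\psi_q(\Gamma_Q),\qquad \psi_q(u)=\operatorname{sign}(u)\,(|u|-\delta_q)_+ ,
\]
and $\|T_Q-\Gamma_Q\|\le\delta_q$. If $\ell_Q\le\theta$ everywhere, then \eqref{eq:ldos} shows that
\begin{equation}\label{eq:dom}
\text{all entries of $T_Q$ have modulus at most $\theta/s_Q$, and so}\quad T_Q\lhd(d+1)\theta\,1_ZE_Q .
\end{equation}

The next identity expresses a connected part through smaller ones.

\begin{lemma}\label{lem:id}
For $J\subsetneq Q$ we have $\Gamma_Q\Pi_J=-\sum\Gamma_I\Gamma_{J'}$, where the sum runs over the splittings $I,J'$ of $Q$ with $J'\subseteq J$.
\end{lemma}

\begin{proof}
For $U\subseteq Q$, let $G_U$ be the sum of $\Gamma_I\Gamma_{J'}$ over all pairs with $J'\subseteq J$ and $I\cup J'=U$. Then
\[
\sum_{U'\subseteq U}G_{U'}=\Pi_U\Pi_{J\cap U}=\Pi_{J\cap U}=\sum_{U'\subseteq J\cap U}\Gamma_{U'} .
\]
By M\"obius inversion, $G_U=0$ unless $U\subseteq J$. In particular $G_Q=0$. The terms of $G_Q$ with $I=Q$ add up to $\Gamma_Q\Pi_J$.
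\end{proof}

It follows that uniform bounds on the loads of smaller sets give an average bound on the load of $Q$.

\begin{lemma}\label{lem:avg}
Suppose that a system $(Z,g)$ satisfies $\ell_I\le2\theta_{|I|}$ everywhere for all $I$ with $|I|<q$. Then
\[
\sum_{\sigma\in Z}\ell_Q(\sigma)\le2^{-d-2}\,\theta_q|Z| .
\]
\end{lemma}

\begin{proof}
If $q=1$, then $\Gamma_Q=\Pi_Q$, so the sum is at most $s_Q\dim V_Q\le|Z|/c$. This suffices by \eqref{eq:large}.

Let $q\ge2$, and restrict all matrices to one $Q$-residue $P$. Define a block matrix $M$, indexed by the nonempty proper subsets of $Q$, and a map $\Sigma$ by
\[
M_{IJ}=-\sum_{J'\subseteq J,\ I\cup J'=Q}\Gamma_I\Gamma_{J'},\qquad
\Sigma\bigl((y_J)_J\bigr)=\sum_J\Pi_Jy_J .
\]
Since $\Pi_I\Gamma_I=\Gamma_I$, Lemma~\ref{lem:id} says that $\Sigma M=\Gamma_Q\Sigma$. The range of $\Sigma$ is $V_Q$, which contains the range of $\Gamma_Q$. Thus $\Gamma_Q|_{V_Q}$ is a quotient of $M$, and the nonzero eigenvalues of $\Gamma_Q$ are eigenvalues of $M$, with at least the same multiplicity.

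Let $M'$ be obtained from $M$ by replacing every $\Gamma_I\Gamma_{J'}$ with $T_IT_{J'}$. There are at most $8^d$ such terms, so
\[
\|M-M'\|\le8^d\,2^{d+1}\delta_{q-1}\le\delta_q/2 .
\]
By \eqref{eq:dom}, each term satisfies $T_IT_{J'}\lhd C\theta_{q-1}^2\,1_ZE_IE_{J'}$.

If $|Z\cap P|\le s_Q/R_q$, then Lemma~\ref{lem:exp}(a) gives $\|M'\|\le Cm^{16\eta_q^4-\eta_q^2/5}=o(1)$. In this case $\|M\|\le\delta_q$, and the load vanishes on $P$.

There are at most $R_q|Z|/s_Q$ other residues. On each of them, \eqref{eq:count} and Lemma~\ref{lem:exp}(c) bound the number of eigenvalues of $\Gamma_Q$ outside $[-\delta_q,\delta_q]$ by $C^{t_q}\theta_{q-1}^{8t_q}R_q^2$. Each such eigenvalue contributes at most $2^ds_Q$ to the total load. Since $\theta_{q-1}^{8t_q}\le m^{384\eta_q^2}\le m^{\eta_q}$, the total load is at most $C^{t_q}m^{7\eta_q}|Z|$. The claim follows from \eqref{eq:large}.
\end{proof}

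\subsection{Flattening the Local Densities of States}
To continue inductively, the average bound has to be made uniform. Deleting the simplices of large load would change all the projectors. We instead scale these simplices down and find the scaling as a fixed point.

\begin{lemma}\label{lem:flat}
There is $g:S\to(0,1]$, equal to $1$ on at least three quarters of $S$, such that the system $(S,g)$ satisfies $\ell_Q\le\theta_{|Q|}$ everywhere for all $Q$.
\end{lemma}

\begin{proof}
Put $\chi_1=1$ and
\[
\chi_q=\min\Bigl\{1,\Bigl(2-\max_{|I|<q,\ \rho\in S}\frac{\ell_I(\rho)}{\theta_{|I|}}\Bigr)_+\Bigr\}\quad(q\ge2),
\qquad
F(\sigma)=\max_Q\ \chi_{|Q|}\frac{\ell_Q(\sigma)}{\theta_{|Q|}} .
\]
Thus $\chi_q>0$ implies the hypothesis of Lemma~\ref{lem:avg}. The function $F$ depends continuously on the projectors $\Pi_I$. These depend continuously on $g$, because the auxiliary coordinates make the $u_{i,P}$ linearly independent.

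For an integer $\nu\ge2$, apply Brouwer's theorem on $[1/\nu,1]^S$ to the map that sends $g$ to $g+1-F$, truncated to $[1/\nu,1]$ in each coordinate. A fixed point $g_\nu$ satisfies
\begin{equation}\label{eq:fix}
g_\nu(\sigma)<1\ \Longrightarrow\ F(\sigma)\ge1,\qquad
g_\nu(\sigma)>1/\nu\ \Longrightarrow\ F(\sigma)\le1 .
\end{equation}

Suppose first that $\min g_\nu>1/\nu$ for some $\nu$. Then $F\le1$ everywhere. Induction on $q$ gives $\chi_q=1$ and $\ell_Q\le\theta_q$. By Lemma~\ref{lem:avg}, $\sum_\sigma F(\sigma)\le|S|/4$, so $g_\nu<1$ on at most a quarter of $S$. The lemma follows in this case.

It remains to exclude that $\min g_\nu=1/\nu$ for all $\nu$. Replacing $g_\nu$ by $\nu g_\nu$ does not change the projectors. Pass to a subsequence along which $\nu g_\nu\to g^*\in[1,\infty]^S$ and the projectors $\Pi_I^\nu$ converge to projectors $\Pi_I^*$. The set $Z=\{g^*<\infty\}$ is nonempty, and by \eqref{eq:fix} the limit $F^*$ is at least $1$ on $Z$.

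Let $V_I^Z$ denote the spaces of the system $(Z,g^*)$. We claim that
\begin{equation}\label{eq:lim}
V_I^Z\subseteq\im\Pi_I^*\qquad\text{and}\qquad 1_Z\im\Pi_I^*\subseteq V_I^Z .
\end{equation}
The first inclusion holds because the generators $u_{i,P}^\nu$ of $(S,\nu g_\nu)$ with $P\subseteq Z$ converge to those of $(Z,g^*)$. For the second, let $y\in\im\Pi_I^*$ and write $\Pi_I^\nu y=\sum\beta^\nu_{i,P}u^\nu_{i,P}$, which tends to $y$. For $\sigma\in P$, its coordinate $(\sigma,i)$ equals $\zeta\nu g_\nu(\sigma)\beta^\nu_{i,P}$. Hence $\beta^\nu_{i,P}$ converges, and the limit is zero unless $P\subseteq Z$. As every $1_Zu^\nu_{i,P}$ converges, we get $1_Zy\in V_I^Z$.

By \eqref{eq:lim}, each $\Pi_I^*$ commutes with $1_Z$, and $1_Z\Pi_I^*$ is the projector onto $V_I^Z$. The loads of $(Z,g^*)$ therefore equal the limiting loads on $Z$ and vanish elsewhere. Whenever the limit of $\chi_q$ is positive, Lemma~\ref{lem:avg} applies to $(Z,g^*)$. Summing over $Q$ gives $\sum_{\sigma\in Z}F^*(\sigma)\le|Z|/4$, a contradiction.
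\end{proof}

\subsection{Localization}
We next construct a weight of small total mass that is large at a given simplex and nearly constant, on average, on every residue.

\begin{lemma}\label{lem:loc}
For every $\sigma\in S$ there is $\omega:S\to(0,\infty)$ with $\omega(\sigma)\ge1$ and $\|\omega\|_1\le m^\gamma$ such that, for every $I$ and every $I$-residue $P$,
\[
\frac1{|P|}\sum_{\rho\in P}\omega(\rho)\le\bigl(1+\theta_{|I|}^{-3}\bigr)\min_P\omega .
\]
\end{lemma}

\begin{proof}
Define $r\in(1,2)$ by $1-1/r=\gamma/2$. We construct functions $f_I^{(j)}\ge0$, constant on $I$-residues, starting from $f_I^{(0)}=\theta_{|I|}^3E_Ie_\sigma$. The functions of step $j+1$ are sums of the following contributions, made for each pair $I,J$ with $J\not\supseteq I$.
\begin{itemize}
\item If $J\subsetneq I$, add $\theta_{|I|}^3E_If_J^{(j)}$ to $f_I^{(j+1)}$.
\item Otherwise $I,J$ is a splitting of $Q=I\cup J$. Apply Lemma~\ref{lem:exp}(b) to $f=f_J^{(j)}=E_Jf$. Add $\theta_{|I|}^3R_qE_Qf$ to $f_Q^{(j+1)}$, and add $\theta_{|I|}^3f'$ to $f_I^{(j+1)}$.
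\end{itemize}
By construction,
\begin{equation}\label{eq:step}
\theta_{|I|}^3\sum_{J\not\supseteq I}E_If_J^{(j)}\le\sum_{Q\supseteq I}f_Q^{(j+1)}\qquad\text{for every }I .
\end{equation}

Let $\Phi_j=\sum_I\theta_{|I|}^{-4}\|f_I^{(j)}\|_r$. We compare the share of each contribution in $\Phi_{j+1}$ with the term of $f_J^{(j)}$ in $\Phi_j$. Put $q=|I\cup J|$, so that $|J|<q$. Averaging contracts $\ell_r$, so for a contribution to $f_{I\cup J}^{(j+1)}$ the ratio is at most
\[
\theta_q^{-4}\,\theta_q^3R_q\,\theta_{q-1}^4=m^{-6\eta_q+32\eta_q^4}\le m^{-\eta_1}.
\]
For a contribution $\theta_{|I|}^3f'$ we also have $|I|<q$. Since $\gamma\ge2^{11}\eta_q$, the ratio is at most
\[
\theta_{q-1}^7\lambda_q^{\gamma}=m^{56\eta_q^4-\gamma\eta_q^2/5}\le m^{-\eta_q^3}\le m^{-\eta_1}.
\]
Hence $\Phi_{j+1}\le\Phi_j/2$. Also $\Phi_0\le2^d$, so the series $f_I=\sum_jf_I^{(j)}$ converge. Set
\[
\omega=m^{-1}+e_\sigma+\sum_If_I .
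\]
By H\"older's inequality, $\|\omega\|_1\le2+2^{d+1}\theta_d^4m^{\gamma/2}\le m^\gamma$.

On an $I$-residue $P$, the function $\beta=m^{-1}+\sum_{Q\supseteq I}f_Q$ is constant and $\omega\ge\beta$. The difference is $\omega-\beta=e_\sigma+\sum_{J\not\supseteq I}f_J$. By \eqref{eq:step} and the choice of $f_I^{(0)}$, its mean on $P$ is at most $\theta_{|I|}^{-3}\beta$.
\end{proof}

Although $\omega$ varies over many orders of magnitude, multiplying by $\omega^{1/2}$ barely moves the space $V_{[d]}$.

\begin{lemma}\label{lem:conj}
Let $V=V_{[d]}$ for the system of Lemma~\ref{lem:flat}. Let $\omega$ be as in Lemma~\ref{lem:loc}, and let $D$ be the diagonal matrix on $\R^\Omega$ with entries $\omega^{1/2}$. Then $\operatorname{dist}(z,V)\le\|z\|/99$ for every $z\in DV$.
\end{lemma}

\begin{proof}
On a $Q$-residue $P$, write $\omega^{1/2}=(1+\xi)\min_P\omega^{1/2}$ with $\xi\ge0$. The mean of $\xi^2$ is at most the mean of $(1+\xi)^2-1$, hence at most $\theta_q^{-3}$. By \eqref{eq:dom}, the entry $(i,j)$ of $DT_QD^{-1}-T_Q$ in this block has modulus at most $(\theta_q/s_Q)(\xi_i+\xi_j)$. So the block has Frobenius norm at most $2(d+1)\theta_q^{-1/2}=o(1)$. For $T=\sum_QT_Q$ it follows that
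\[
\|DTD^{-1}-\Pi_{[d]}\|\le2^d\delta_d+o(1)\le1/100 .
\]
In particular, $DTD^{-1}$ is injective on $V$. Its range lies in $DV$, because $\im T\subseteq V$. As $\dim DV=\dim V$, it maps $V$ onto $DV$. Thus every $z\in DV$ equals $DTD^{-1}v$ for some $v\in V$, and $\|z-v\|\le\|v\|/100\le\|z\|/99$.
\end{proof}

\subsection{Completion of the Proof and the Choice of Constants}

\begin{proof}[Proof of Proposition~\ref{prop}]
Suppose that no member is $m^\gamma$-spanned by the others. By separation of convex sets, for every $\sigma$ there is $x^\sigma\in\R^n$ with
\[
\ip{a_\sigma}{x^\sigma}=1,\qquad |\ip{a_\rho}{x^\sigma}|\le m^{-\gamma}\quad(\rho\ne\sigma).
\]
Choose $\zeta>0$ with $\zeta\|x^\sigma\|_\infty\le m^{-\gamma}$ for all $\sigma$. Take $S$ from Lemma~\ref{lem:reg} and $g$ from Lemma~\ref{lem:flat}, and let $V=V_{[d]}$.

The diagonal entries of $\Pi_{[d]}$ play the role of effective resistances. They sum to $\dim V\le dn\le dm^{1-\gamma}=o(1)\,|S|$. Hence some $\sigma\in S$ has $g(\sigma)=1$ and $\|\Pi_{[d]}e\|\le1/2$, where $e=e_{(\sigma,0)}$. In particular, $\operatorname{dist}(e,V)\ge1/2$.

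Let $v_i(P)$ be the common face of type $i$ of an $\{i\}$-residue $P$, and put $y=\sum_{i,P}x^\sigma_{v_i(P)}u_{i,P}\in V$. Its coordinates are
\[
y_{(\rho,0)}=g(\rho)\ip{a_\rho}{x^\sigma},\qquad y_{(\rho,i)}=\zeta g(\rho)\,x^\sigma_{v_i(\rho)} .
\]
Since $g\le1$ and $g(\sigma)=1$, we have $\|y-e\|_\infty\le m^{-\gamma}$. Take $\omega$ from Lemma~\ref{lem:loc} for this $\sigma$, and let $z=\omega(\sigma)^{-1/2}Dy\in DV$. Then
\[
\|z-e\|^2\le(d+1)\|\omega\|_1\,m^{-2\gamma}\le(d+1)m^{-\gamma}=o(1).
\]
Lemma~\ref{lem:conj} now gives $\operatorname{dist}(e,V)\le1/99+o(1)$, a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:moore}]
We have $\eta_1^{-4}=(2^{d+9}/\gamma)^{4^d}$. Choose $\gamma=2^{d+9}(C_0/\ln n)^{4^{-d}}$, so that $\ln n=C_0\eta_1^{-4}$.

If $\gamma\le1/2$, let $m=\lceil n^{1+2\gamma}\rceil$. Then $n\le m^{1-\gamma}$ and $m^\gamma\le n^{2\gamma}$. For $C_d$ large we have $h\ge2n^{2\gamma}$, so the family has at least $m$ members, and Proposition~\ref{prop} applies to any $m$ of them.

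If $\gamma>1/2$, then $n$ is bounded in terms of $d$, and we may assume $h\ge n$. Choose from the family a basis of its span of maximal volume. By Cramer's rule, every other member is $n$-spanned by this basis.
\end{proof}

\section{Lower Bounds}\label{sec:low}

In this section we show that each of the three restrictions in Theorem~\ref{thm:span} is needed: the superlogarithmic overhead, the real coefficients, and the bounded number of faces per cell.

\paragraph{Size versus stretch}
A path in a graph loses no mass as it moves away from an edge. A filling in a locally tree-like complex instead multiplies its mass by $k+1$ at each step. We obtain such complexes from a greedy construction, as for graphs of large girth \cite{ES}.

\begin{theorem}\label{thm:low}
Let $k,t,\Delta\ge1$ be integers and $d=k+2$. There is a complex with unit weights on $m_0=4d(d\Delta)^{2t}$ nodes with $m_{k+1}\ge\Delta m_k/(4d^2)$, in which omitting any $(k+1)$-simplex causes stretch at least $(k+1)^t$.
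\end{theorem}

\begin{proof}
Start from the complete $k$-skeleton. Add a maximal set of $(k+1)$-simplices subject to two conditions: each $k$-simplex lies in at most $\Delta$ of them, and the incidence graph between $k$- and $(k+1)$-simplices has no cycle of length at most $4t+2$.

There are $\binom{m_0}{d}\ge m_km_0/(2d)$ candidate simplices. By maximality, each has a face of degree $\Delta$, or two faces at distance at most $4t$ in the incidence graph. There are at most $dm_{k+1}m_0/\Delta$ candidates of the first kind. Since two faces determine a candidate, there are at most $m_k(d\Delta)^{2t}=m_km_0/(4d)$ of the second kind. This gives the bound on $m_{k+1}$.

Fix a $(k+1)$-simplex $\sigma$. The ball of radius $2t+1$ around it in the incidence graph is a tree. Give the $k$-simplices at distance $2j+1$ the values $x_\tau=\pm(k+1)^{-j}$ for $0\le j\le t$, and put $x=0$ elsewhere. Choosing the signs outward from $\sigma$, we can arrange $\ip{\partial\sigma}{x}=d$, and $\ip{\partial\rho}{x}=0$ for every other $(k+1)$-simplex $\rho$ in the ball. All remaining simplices satisfy $|\ip{\partial\rho}{x}|\le d(k+1)^{-t}$. Pairing with $x$ shows that a filling of $\partial\sigma$ that avoids $\sigma$ has volume at least $(k+1)^t$.
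\end{proof}

For $\Delta=2^t$ we have $\ln m_k=O_k(t^2)$. In these complexes every spanner has either stretch at least $\exp(c_k\sqrt{\ln m_k})$ or at least $m_k\exp(c_k\sqrt{\ln m_k})$ simplices, once $t$ is large.

\paragraph{Integer fillings}
For $0<\alpha<1/2$, $\eps>0$ and large $m_0$, there are $2$-complexes with at least $m_0^{2+\alpha}$ triangles in which every nonzero $2$-cycle modulo $2$ has at least $m_0^{2-2\alpha-\eps}$ triangles \cite[Theorem 4.1]{DGK}. An integer filling of $\partial\sigma$ that avoids $\sigma$ forms such a cycle together with $\sigma$. So no triangle of these complexes has a short integer filling by the others. By Theorem~\ref{thm:moore}, all but $m_0^{2+o(1)}$ of them have a real filling of volume $m_0^{o(1)}$.

\paragraph{Cell complexes}
Attach $n^2$ discs to a bouquet of $n$ loops, with independent random boundary vectors in $\{\pm1\}^n$. With high probability all pairwise inner products are $O(\sqrt{n\log n})$. Pairing a filling with the boundary that it fills shows that omitting any disc causes stretch $\Omega(\sqrt{n/\log n})$. This is the example of \cite[Theorem 3.8]{BMV}.

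\section{Discussion}\label{sec:disc}

We have shown that all but $m_k^{1+o(1)}$ simplices of order $k+1$ can be discarded at the price of a factor $m_k^{o(1)}$ in the real filling volume, Theorem~\ref{thm:span}. Almost as few simplices suffice for every fixed $p$-energy, Theorem~\ref{thm:p}. Unlike spectral sparsification, these results depend on each cell having few faces. That is the only property used in Section~\ref{sec:proof}, so they extend to cell complexes with cells of bounded size and to row-sparse matrices.

Several questions remain. The optimal overhead lies between $\exp(c_k(\ln m_k)^{1/2})$ and $\exp(C_k(\ln m_k)^{1-4^{-(k+2)}})$, and we have not tried to optimize the second exponent. In particular, we do not know whether $m_k^{1+\alpha}$ simplices always allow a stretch that depends only on $k$ and $\alpha$. Our bounds are asymptotic, and Algorithm~\ref{alg} relies on linear programming. It would be useful to know whether polynomial approximations of local densities of states, such as those of \cite{SSGT}, can find short fillings at practical sizes.

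\end{document}
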